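# Communication Exponents of Decentralized Markovian Stochastic Approximation in Smooth, Strongly Convex Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Local updates are meant to save communication in decentralized stochastic approximation. When every agent holds a $\rho$-contraction and $\Lambda=1/(1-\rho)$, they reduce the number of rounds from $\widetilde{\mathcal O}(\Lambda)$ to $\widetilde{\mathcal O}(\sqrt\Lambda)$, provided that the norm is Euclidean. We study norms whose square is smooth and strongly convex with condition number $\chi$. We propose an algorithm with fractional-order control variates that needs $\widetilde{\mathcal O}(\Lambda^\theta)$ rounds, with $\theta<1$, in every such norm. It allows nonlinear operators, arbitrary heterogeneity and Markovian noise, and it does not need to know the norm. We also prove a lower bound, in high dimension, for all randomized black-box algorithms that are not told the norm. For affine operators the two bounds identify the optimal exponent as $\pi/(\pi+2\arccos\frac{\chi-1}{\chi+1})$. For nonlinear operators they show that it is $1-\Theta(\chi^{-1/2})$. In this model, square-root acceleration is impossible for every $\chi>1$, while a polynomial saving survives for every finite $\chi$.

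## 1 Introduction

Stochastic approximation (SA) finds the fixed point of an operator from noisy evaluations. In the decentralized version, $n$ agents on a connected network solve

$$\frac1n\sum_{i=1}^n \mathcal H_i(x)=x,\qquad \mathcal H_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[\mathcal H_i(x,\xi)], \tag{1}$$

where agent $i$ observes a Markov chain with stationary distribution $\mathcal D_i$. Each $\mathcal H_i:\mathbb R^d\to\mathbb R^d$ is a $\rho$-contraction in a common norm $\|\cdot\|_c$. We call $\Lambda=1/(1-\rho)$ the horizon. The norm is usually a device of the analysis, and the algorithm never sees it.

[Wang and Zheng, 2024] studied (1) in an arbitrary norm. Their algorithm DLMSA reaches squared error $\epsilon$ with $\widetilde{\mathcal O}(1/\epsilon)$ samples and $\widetilde{\mathcal O}(1/\sqrt\epsilon)$ rounds. This does not yet show that local updates help. A mini-batch fixed-point iteration makes no local updates and needs $\mathcal O(\Lambda\log(\Lambda/\epsilon))$ rounds, so the dependence on $\Lambda$ is what remains to be improved.

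In a Euclidean norm, splitting methods improve it to $\sqrt\Lambda$ [Giselsson, 2017; Zhang et al., 2024]. Their proofs rest on cancellations that need an inner product. This leaves the following question:

*How much communication can local updates save when the contraction norm is not Euclidean?*

| Method | Norm | Operators | Rounds |
|---|---|---|---|
| DLMSA [Wang and Zheng, 2024] | arbitrary | nonlinear | $\widetilde{\mathcal O}(\epsilon^{-1/2})$ for fixed $\Lambda$ |
| Mini-batch iteration | arbitrary | nonlinear | $\widetilde{\mathcal O}(\Lambda)$ |
| Splitting [Giselsson, 2017; Zhang et al., 2024] | Euclidean | nonlinear | $\widetilde{\mathcal O}(\Lambda^{1/2})$ |
| Theorem 1 | $\chi$-regular | nonlinear | $\widetilde{\mathcal O}(\Lambda^\theta)$, any $\theta>\theta_N$ |
| Theorem 1 | $\chi$-regular | affine | $\widetilde{\mathcal O}(\Lambda^\theta)$, any $\theta>\theta_A$ |
| Theorem 2 | $\chi$-regular | affine | $\Omega(\Lambda^\theta)$, any $\theta<\theta_A$ |
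| Theorem 2 | arbitrary | affine | $\Omega(\Lambda)$ |

Table 1: Communication rounds for problem (1). Regular norms are defined in Assumption 2, and the exponents in (2). The lower bounds concern black-box algorithms that are not told the norm, in high dimension.

### 1.1 Contributions

Suppose that $\frac12\|\cdot\|_c^2$ is smooth and strongly convex with condition number $\chi$. Define

$$\nu=\frac{\chi-1}{\chi+1},\qquad \theta_A=\frac{\pi}{\pi+2\arccos\nu},\qquad \theta_N=\frac{\pi}{\pi+2\arccos\sqrt\nu}. \tag{2}$$

Then $\frac12\le\theta_A\le\theta_N<1$.

**A New Algorithm.** We propose fractional local Markovian SA (FLMSA). Each agent corrects its local problem by a heavy-tailed average of its past residuals. The algorithm uses $\chi$, but not the norm.

**Convergence Guarantees.** FLMSA needs $\mathcal O(\Lambda^\theta\log(2\Lambda/\epsilon))$ rounds for every $\theta>\theta_N$, and for every $\theta>\theta_A$ if the operators are affine. The constants do not depend on $d$ or $n$. It uses $\widetilde{\mathcal O}(1/\epsilon)$ samples, with a factor polynomial in $\Lambda$ that we do not optimize.

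**Lower Bounds.** In high dimension, no black-box algorithm that is not told the norm has an exponent below $\theta_A$. This holds even with exact evaluations and unlimited messages. The exponent is therefore settled for affine operators. For nonlinear operators we locate it in $[\theta_A,\theta_N]$ and leave its exact value open.

**Technical Challenges in Analysis.** Comparing each iterate with the solution leaves a non-Euclidean error term that couples slow and fast time scales. We instead compare all pairs of iterates, with the weights of a fractional Laplacian, which controls every time scale at once. For the lower bound, we construct nearly Euclidean norms in which products of two norm-one projections have eigenvalues along the edges of a sector.

### 1.2 Related Work

**Stochastic Approximation in General Norms.** [Chen et al., 2020; Chen et al., 2021] analyze contractive SA by smoothing the squared norm, and [Wang and Zheng, 2024] carry this approach to networks. For Q-learning in a common environment, [Salgia and Chi, 2024] attain a number of rounds nearly linear in the effective horizon, with a matching lower bound for local Q-learning with periodic averaging. [Maity et al., 2026] obtain the same dependence on networks. Our lower bound does not restrict the update rule, but it concerns general heterogeneous contractions.

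**Acceleration by Local Updates.** Control variates for local training appear in SCAFFOLD [Karimireddy et al., 2020] and, for linear SA, in SCAFFLSA [Mangold et al., 2024]. ProxSkip [Mishchenko et al., 2022] attains square-root communication complexity, matching [Arjevani and Shamir, 2015]. [Zhang et al., 2024] extend it to variational inequalities, and [Dvinskikh et al., 2026] study affine variational inequalities with homogeneous agents. These analyses are Euclidean.

**Control and Approximation Theory.** Fractional-order feedback is a known way to obtain a phase margin [Podlubny, 1999]. Our pairwise comparisons follow the idea of the multipliers of [Zames and Falb, 1968], with exponential weights as in [Boczar et al., 2015]. The continuation argument is that of [Megretski and Rantzer, 1997]. The link between spectral shape and iteration count is classical [Driscoll et al., 1998] and was applied to games by [Azizian et al., 2020]. Our reduction to Krylov spaces is in the spirit of [Nemirovsky, 1992; Chewi et al., 2023].

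## 2 Preliminaries

### 2.1 Communication Model

We use the intermittent communication model [Woodworth et al., 2018]. In one *round*, each agent evaluates its own operator at up to $K$ adaptively chosen points, and then the agents communicate. A *black-box algorithm* has no other access to the operators.

Our algorithm communicates one network-wide average per round. A spanning tree computes it in at most twice the network diameter in neighbor exchanges. In our lower bound, the agents may pool everything they know after each round.

### 2.2 Assumptions

**Assumption 1.** *There is $\rho\in(0,1)$ such that $\|\mathcal H_i(x)-\mathcal H_i(y)\|_c\le\rho\|x-y\|_c$ for all $i,x,y$.*

Thus (1) has a unique solution $x_*$. No similarity between the agents is assumed.

**Assumption 2.** *The norm is $\chi$-regular: for some inner product and some $a>0$, the function $\Phi=\frac12\|\cdot\|_c^2$ is $a$-strongly convex and $\chi a$-smooth.*

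Euclidean norms are the case $\chi=1$. Every norm can be approximated within any factor greater than one by a regular norm. To do so, take a Moreau envelope of $\Phi$ and add a small quadratic. The value of $\chi$ may grow as the approximation improves.

Let $\mathcal F_k$ contain everything that precedes the $k$-th samples. At an $\mathcal F_k$-measurable point $y$, agent $i$ observes $\mathcal H_i(y,\xi_{k,i})+\omega_{k,i}$.

**Assumption 3.** *We have $\mathbb E[\omega_{k,i}\mid\mathcal F_k]=0$. Both $\|\omega_{k,i}\|_c$ and $\sup_\xi\|\mathcal H_i(y,\xi)\|_c$ are at most $A\|y\|_c+B$.*

**Assumption 4.** *Given $\mathcal F_{k+1}$, the law of $\xi_{k+j,i}$ is within $\varepsilon_j$ of $\mathcal D_i$ in total variation, where $1+\sum_{j\ge1}\varepsilon_j\le t_{\rm mix}$.*

Uniformly ergodic chains satisfy Assumption 4. The samples of different agents may be dependent.

## 3 Fractional Local Markovian Stochastic Approximation

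Fix an order $s\in(0,1)$ and expand $(1-z)^s=1-\sum_{j\ge1}b_jz^j$. The coefficients $b_j$ are positive, sum to one, and decay like $j^{-1-s}$. For $\delta\in(0,1)$, put

$$q=1-\delta,\qquad a_j=\frac{b_jq^j}{1-\delta^s}.$$

The weights $a_j$ also sum to one.

**Algorithm 1: FLMSA**

Choose $s,\delta,\beta,\gamma$ and integers $L,m,R$. Set $x_0=0$. For $t=1,\dots,R$:

1. Each agent $i$ forms $w_{t,i}=x_{t-1}+\gamma\sum_{j=1}^{t-1}a_j(g_{t-j,i}-\beta\bar g_{t-j})$.
2. Starting from $y=0$, it makes $L$ local updates $y\leftarrow(w_{t,i}+\gamma\widehat{\mathcal H})/(1+\gamma)$. Here $\widehat{\mathcal H}$ is the average of its next $m$ observations at $y$. Call the result $y_{t,i}$.
3. It sets $g_{t,i}=(w_{t,i}-y_{t,i})/\gamma$.
4. The agents compute $\bar g_t=\frac1n\sum_ig_{t,i}$ and set $x_t=x_{t-1}-\beta\gamma\bar g_t$.

The vector $g_{t,i}$ approximates the residual $y_{t,i}-\mathcal H_i(y_{t,i})$. At $s=1$, only the last residual enters Step 1, as with the usual control variates.

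The role of $s$ can be seen informally. The filter $(1-z)^s$ shifts phases by up to $\pi s/2$, and the map $\nabla\Phi$ turns differences by up to $\arcsin\nu$. Stability requires the two angles to sum to less than $\pi/2$. The choice $s=1$ leaves no margin, while a smaller $s$ gains margin at the price of $\Lambda^{1/(1+s)}$ rounds.

## 4 Main Results

### 4.1 Finite-Time Convergence of FLMSA

**Theorem 1.** *Suppose that Assumptions 1–4 hold. Let $\theta\in(\theta_N,1)$, or let $\theta\in(\theta_A,1)$ if every $\mathcal H_i$ is affine. For every $\epsilon\in(0,1]$, Algorithm 1 with the parameters of Appendix A satisfies $\mathbb E\|x_R-x_*\|_c^2\le\epsilon B^2$ after*

$$R\le C\Lambda^\theta\log(2\Lambda/\epsilon)$$

*rounds. Each agent uses $\widetilde{\mathcal O}(\Lambda^9(1+A)^2t_{\rm mix}/\epsilon)$ samples. If evaluations are exact, each agent uses $\widetilde{\mathcal O}(\Lambda)$ of them. All constants depend only on $\chi$ and $\theta$.*

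**Remark 1 (Comparison with DLMSA):** For fixed $\Lambda$, FLMSA keeps the $\widetilde{\mathcal O}(1/T)$ rate in the number of samples $T$ and uses $\mathcal O(\log T)$ rounds. With exact evaluations, its number of local evaluations matches that of the plain fixed-point iteration up to logarithms. Each agent does have to store its past residuals.

### 4.2 Lower Bounds

**Theorem 2.** *Let $\chi\ge1$ and $0<\theta<\theta_A$. There are $c,C,\Lambda_0>0$, depending only on $\chi$ and $\theta$, with the following property. For all $\Lambda\ge\Lambda_0$, even $n$, and $K,R\ge1$, there is a dimension $d$ in which every randomized $R$-round black-box algorithm that is not told the norm has*

$$\mathbb E\|\widehat x-x_*\|_c^2\ge c\Lambda^2\exp(-CR\Lambda^{-\theta})$$

*on some noiseless affine instance satisfying Assumptions 1–4 with $A=B=1$. Without Assumption 2, the same holds with $\theta=1$ and absolute constants.*

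For large $\Lambda$, squared error $\epsilon\le1$ therefore requires $\Omega(\Lambda^\theta\log(\Lambda/\epsilon))$ rounds.

**Remark 2 (The optimal exponent):** Consider the infimum of the exponents attainable uniformly in $d$. It equals $\theta_A$ for affine operators and lies in $[\theta_A,\theta_N]$ for nonlinear ones. At $\chi=3$, these values are $3/5$ and $2/3$. As $\chi\to\infty$,

$$1-\theta_A\sim\frac4{\pi\sqrt\chi},\qquad 1-\theta_N\sim\frac{2\sqrt2}{\pi\sqrt\chi}.$$

**Remark 3 (The two extremes):** Since $\theta_A>\frac12$ whenever $\chi>1$, the Euclidean rate does not survive small smooth perturbations of the norm. With an arbitrary norm, local updates save at most a constant factor in the worst case.

**Remark 4 (Scope):** The dimension in Theorem 2 grows with $K$, so agents cannot learn their operators entirely. The theorem does not apply to algorithms that know the norm or exploit further structure of the operators.

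## 5 Application to Multi-Task Reinforcement Learning

The supremum norm is not regular, so Theorem 1 gives no saving in the discount horizon of tabular Q-learning. It does apply when $\Lambda$ is large because parts of the problem are rarely sampled.

Suppose that there are several contexts, each with $d_0$ state-action pairs, a common discount factor $\gamma_0$ and rewards in $[0,1]$. Transitions and rewards may depend arbitrarily on the agent and the context. Each observed transition stays in its context, and contexts switch between observations. In stationarity, agent $i$ is in context $j$ with probability $p_{ij}\ge p_{\min}$. Given the context, it visits each pair with probability at least $\mu_0$.

**Proposition 1.** *The asynchronous Q-learning operators of this model satisfy Assumptions 1–3 with $\Lambda=\mathcal O(1/p_{\min})$. The implied constant and $\chi,A,B$ depend only on $d_0,\mu_0,\gamma_0$.*

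*Proof.* On context $j$, the mean operator is $(1-p_{ij})I+p_{ij}\mathcal H_{ij}$. Here $\mathcal H_{ij}$ contracts the supremum norm with modulus $\rho_0=1-\mu_0(1-\gamma_0)$ [Chen et al., 2021]. Choose a regular norm on $\mathbb R^{d_0}$ so close to the supremum norm that the modulus is at most $(1+\rho_0)/2$. Sum its squares over the contexts. This preserves $\chi$ and gives $\rho=1-p_{\min}(1-\rho_0)/2$. Finally, one sample changes one entry of $Q$, by at most $1+2\|Q\|_\infty$. ∎

**Corollary 1.** *Under Assumption 4, FLMSA reaches mean squared error $\epsilon\le1$ for the solution of (1) in $\mathcal O(p_{\min}^{-\theta}\log(2/(p_{\min}\epsilon)))$ rounds. Here $\theta<1$ depends only on $d_0,\mu_0,\gamma_0$.*

A method that knows the contexts could rescale them separately. Corollary 1 obtains its saving through black-box access alone.

## 6 Conclusion

Local updates save a power of the horizon in every smooth, strongly convex norm. For black-box algorithms that are not told the norm, the best such power in high dimension is of order $\chi^{-1/2}$, and we determined it exactly for affine operators. The exact nonlinear exponent remains open. So does the question of combining these round counts with optimal sample complexity.

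## Appendix A: Proof of Theorem 1

### A.1 Notation and Parameters

Constants $c,C$ depend only on $\chi$ and $\theta$. Scale the inner product so that $\Phi$ is $(1-\nu)$-strongly convex and $(1+\nu)$-smooth, and denote its norm by $|\cdot|$. With $J=\nabla\Phi$, the map $J-I$ is $\nu$-Lipschitz, and $(1-\nu)|x|^2\le2\Phi(x)\le2|x|^2$.

Put $\mu=1/\Lambda$ and $F_i=I-\mathcal H_i$. For stacked vectors, $|g|^2=\frac1n\sum_i|g_i|^2$, and a single vector is identified with a constant stack. The map $\Pi g=g-\beta\bar g$ is symmetric, with eigenvalues in $[1-\beta,1]$.

Set $s=1/\theta-1\in(0,1)$ and $c_s=\cos(\pi s/2)$. By (2), we can fix $\beta\in(0,1)$ such that

$$\nu<(1-\beta)c_s^2\ \ \text{(nonlinear case)},\qquad \nu<(1-\beta)c_s\ \ \text{(affine case)}. \tag{3}$$

Take $\delta=c_2\mu^\theta$, $\tau=c_1\delta^{-s}$ and $\gamma=\tau(1-\delta^s)$. The constant $c_1\le\frac12$ is fixed in Lemma 3, independently of $\delta$. We then choose $c_2$ small. Enlarging $\rho$ if necessary, we may assume that $\mu$ is below any constant. Since $\delta^{1+s}=c_2^{1+s}\mu$ and $s<1$, we can arrange that

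$$\delta\le\tfrac15,\qquad 1\le\tfrac\tau2\le\gamma,\qquad \frac{3\delta}{\beta\gamma}\le\frac{(1-\nu)\mu}8,\qquad 9\mu\tau^2\le\frac{1-\nu}8,\qquad q\Big(1+\frac{\beta c_s}6\Big)>1. \tag{4}$$

Note that $\tau^2\le\Lambda$ and $1/\delta\le\tau/\delta\le C\Lambda$.

**Lemma 1.** *If $u=y-y'$ and $g=F_i(y)-F_i(y')$, then*

$$\langle g,J(u)\rangle\ge\mu\Phi(u)+\tfrac{1-\nu}2|g|^2. \tag{5}$$

*Proof.* Contraction and strong convexity give $\rho^2\Phi(u)\ge\Phi(u-g)\ge\Phi(u)-\langle g,J(u)\rangle+\frac{1-\nu}2|g|^2$. Also $1-\rho^2\ge\mu$. ∎

Inequality (5) is preserved when $u$ and $g$ are multiplied by a common scalar.

### A.2 The Error System

Let $g^*_i=F_i(x_*)$, so that $\bar g^*=0$. For $t\ge1$, define

$$X_t=q^{-t}(x_t-x_*),\qquad Y_t=q^{-t}(y_t-x_*),\qquad G_t=q^{-t}(g_t-g^*).$$

All signals are zero for $t\le0$. Let $S$ be the delay operator, and let $\mathcal K=\tau(I-S)^s-c_1I$. Then $\mathcal K=\gamma(I-\sum_ja_jq^{-j}S^j)$, and its operator norm is at most $3\tau$. Steps 1, 3 and 4 give

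$$X=q^{-1}SX-\beta\gamma\bar G+e,\qquad Y=X-\mathcal K\Pi G+f,\qquad G=N(Y)+\varphi. \tag{6}$$

Here $N(Y)_{t,i}=q^{-t}[F_i(x_*+q^tY_{t,i})-F_i(x_*)]$, and the inputs are

$$e_t=-q^{-1}x_*\mathbf 1_{\{t=1\}},\qquad f_t=-\tau\sum_{j\ge t}b_jq^{j-t}g^*,\qquad \varphi_{t,i}=q^{-t}\big(g_{t,i}-F_i(y_{t,i})\big).$$

Write $\|\cdot\|$ for the $\ell^2$ norm in time. Then $\|f\|\le\sum_t|f_t|\le\tau|g^*|/\delta\le C\Lambda|g^*|$.

We analyze (6) for arbitrary inputs. We also replace $N$ by $N_h=(1-h)I+hN$, with $h\in[0,1]$. This corresponds to the contractions $h\mathcal H_i$, so Lemma 1 still applies.

The system has a unique solution, and it depends causally on the inputs. Indeed, $\bar G_t$ cancels between the first two equations. What remains at time $t$ prescribes $Y_t+\gamma N_h(Y)_t$, which determines $Y_t$ by Banach's theorem.

### A.3 An Energy Inequality

**Lemma 2.** *Consider square-integrable signals on $\mathbb Z$, or on the circle with $S$ a rotation. Suppose that they satisfy the first two equations of (6), and that each pair $(Y_i,G_i)$ satisfies (5) pointwise. Then, with $D=-\mathcal K\Pi G$,*

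$$\frac{(1-\nu)\mu}{16}\|X\|^2+\frac{1-\nu}4\|G\|^2\le\langle G,D\rangle+\nu\|G\|\|D\|+C\big(\Lambda\|e\|^2+\|f\|^2\big). \tag{7}$$

*Proof.* Average (5) over the agents and integrate over time. Since $Y-X=D+f$ and $J-I$ is $\nu$-Lipschitz,

$$\tfrac{1-\nu}2\big(\mu\|Y\|^2+\|G\|^2\big)\le\langle\bar G,J(X)\rangle+\langle G,D\rangle+\nu\|G\|\|D\|+2\|G\|\|f\|.$$

Convexity gives, pointwise,

$$\langle q^{-1}SX-X,J(X)\rangle\le q^{-2}\Phi(SX)-\Phi(X).$$

The shift preserves the measure, and $q^{-2}-1\le3\delta$. Hence, by (4),

$$\langle\bar G,J(X)\rangle\le\frac{3\delta\|X\|^2+2\|e\|\|X\|}{\beta\gamma}\le\frac{3(1-\nu)\mu}{16}\|X\|^2+C\Lambda\|e\|^2.$$

To conclude, combine these bounds with

- $\|Y\|^2\ge\frac12\|X\|^2-2\|D\|^2-2\|f\|^2$,
- $\mu\|D\|^2\le9\mu\tau^2\|G\|^2\le\frac{1-\nu}8\|G\|^2$,
- $2\|G\|\|f\|\le\frac{1-\nu}8\|G\|^2+C\|f\|^2$. ∎

### A.4 The Main Estimate

**Lemma 3.** *Let $h\in[0,1]$. If the inputs and the solution of (6) are square-summable, then*

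$$\|X\|^2+\|Y\|^2\le C\Lambda^4\big(\|e\|^2+\|f\|^2+\|\varphi\|^2\big). \tag{8}$$

*Proof.* It suffices to show that, when $\varphi=0$,

$$\mu\|X\|^2+\|G\|^2\le C\Lambda\big(\Lambda\|e\|^2+\|f\|^2\big). \tag{9}$$

Indeed, $\|Y\|\le\|X\|+3\tau\|G\|+\|f\|$ and $\tau^2\le\Lambda$. A nonzero $\varphi$ is absorbed by replacing $(G,e,f)$ with $(G-\varphi,\ e-\beta\gamma\bar\varphi,\ f-\mathcal K\Pi\varphi)$.

At frequency $\vartheta$, put $\sigma=|1-e^{-i\vartheta}|$. The symbol of $\mathcal K$ is $\kappa=\tau(1-e^{-i\vartheta})^s-c_1$. Since $|\arg(1-e^{-i\vartheta})|\le\pi/2$, the Fourier transforms satisfy

$$\operatorname{Re}\langle\widehat G,\widehat D\rangle\le\big(c_1-(1-\beta)c_s\tau\sigma^s\big)|\widehat G|^2,\qquad |\widehat D|\le\tau(\sigma^s+\delta^s)|\widehat G|. \tag{10}$$

*Affine case.* Here $G_{t,i}=M_iY_{t,i}$ for fixed real matrices $M_i$. Fix $\vartheta$, and replace each signal $Z$ by the function $u\mapsto\operatorname{Re}(e^{iu}\widehat Z(\vartheta))$ on the circle. These functions satisfy the hypotheses of Lemma 2, with $S$ the rotation by $\vartheta$.

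By (3) and (10), the first two terms on the right of (7) sum to at most $2c_1\|G\|^2$. Take $c_1\le(1-\nu)/16$ and integrate over $\vartheta$. This gives (9).

*Nonlinear case.* For $\ell\ge1$, let $\nabla_\ell=S^\ell-q^\ell I$. Write $y_t=x_*+q^tY_t$ for all $t\in\mathbb Z$. Then

$$(\nabla_\ell Y)_t=q^{\ell-t}(y_{t-\ell}-y_t),$$

and $(\nabla_\ell G)_t$ is the same multiple of the corresponding difference of residuals. These pairs satisfy (5). Moreover, $\nabla_\ell$ commutes with the linear equations in (6). Thus (7) holds with $\nabla_\ell$ applied to every signal.

We sum these inequalities with fractional Laplacian weights. For $0<\alpha<2$,

$$\sigma^\alpha=\sum_{\ell\ge1}w^{(\alpha)}_\ell|1-e^{-i\ell\vartheta}|^2,\qquad w_\ell^{(\alpha)}=\frac{\sin(\pi\alpha/2)}\pi\int_0^1u^{\ell-1-\alpha/2}(1-u)^\alpha\,du\asymp\ell^{-1-\alpha}.$$

This is the Fourier series of $\sigma^\alpha$; see [Ciaurri et al., 2018]. Cauchy–Schwarz applied to the integral gives

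$$c_s\,w^{(1)}_\ell\le\sqrt{w_\ell^{(1+s)}w_\ell^{(1-s)}}. \tag{11}$$

For $\alpha\in\{1-s,1,1+s\}$, define

$$W_\alpha(\vartheta)=\sum_{\ell\ge1}w_\ell^{(\alpha)}|e^{-i\ell\vartheta}-q^\ell|^2.$$

We have $\sum_\ell w_\ell^{(\alpha)}(1-q^\ell)^2\asymp\delta^\alpha$. The triangle inequality therefore yields

$$\big|\sqrt{W_\alpha}-\sigma^{\alpha/2}\big|\le C\delta^{\alpha/2},\qquad c\delta\le W_1\le C. \tag{12}$$

By (11),

$$w_\ell^{(1)}\|\nabla_\ell G\|\|\nabla_\ell D\|\le\frac1{2c_s}\Big(\tau w_\ell^{(1+s)}\|\nabla_\ell G\|^2+\tau^{-1}w_\ell^{(1-s)}\|\nabla_\ell D\|^2\Big).$$

Let $\int$ denote the mean over frequencies. Parseval's identity and (10) give

$$\sum_\ell w^{(1)}_\ell\Big(\langle\nabla_\ell G,\nabla_\ell D\rangle+\nu\|\nabla_\ell G\|\|\nabla_\ell D\|\Big)\le\int(c_1W_1+\tau\Theta)|\widehat G|^2,$$

where

$$\Theta=\frac\nu{2c_s}\Big(W_{1+s}+(\sigma^s+\delta^s)^2W_{1-s}\Big)-(1-\beta)c_s\sigma^sW_1.$$

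By (12), the ratio $\Theta/\sigma^{1+s}$ tends uniformly to $\nu/c_s-(1-\beta)c_s$ as $\sigma/\delta\to\infty$. This limit is negative by (3). So $\Theta\le0$ when $\sigma\ge M\delta$, for a constant $M$. When $\sigma<M\delta$, (12) gives $\Theta\le C\delta^{1+s}\le C_0\delta^sW_1$. Neither $M$ nor $C_0$ depends on $c_1$ or $\delta$.

It follows that $c_1W_1+\tau\Theta\le(1+C_0)c_1W_1$. Choose $c_1$ so that $(1+C_0)c_1\le(1-\nu)/8$. The summed inequalities (7) become

$$\int W_1\big(\mu|\widehat X|^2+|\widehat G|^2\big)\le C\int W_1\big(\Lambda|\widehat e|^2+|\widehat f|^2\big).$$

Now (12) and $1/\delta\le C\Lambda$ give (9). ∎

**Lemma 4.** *For every $h\in[0,1]$, square-summable inputs produce a square-summable solution of (6).*

*Proof.* Let $h=0$, so that $G=Y+\varphi$. Use generating functions, and put $\kappa(z)=\tau(1-z)^s-c_1$.

The component $Y-\bar Y$ has denominator $1+\kappa(z)$, whose real part is at least $\frac12$ for $|z|\le1$. The component $\bar Y$ has denominator

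$$(1-z/q)\,b(z)+\beta\gamma,\qquad b=1+(1-\beta)\kappa.$$

On the closed unit disc, $|\arg b|\le\pi s/2$ and $0<|b|\le3\tau$. A zero there would satisfy

$$\operatorname{Re}z=q\big(1+\beta\gamma\operatorname{Re}(1/b)\big)\ge q(1+\beta c_s/6)>1,$$

which is impossible. Both denominators have bounded analytic inverses, so $Y$ is square-summable. By (6), so are $G$ and $X$.

Now suppose that the claim holds for $h$. A solution for $h'$ solves the system for $h$, with the extra input $(h'-h)(N(Y)-Y)$ added to $\varphi$. Assumption 1 gives $|N(Y)_t-Y_t|\le\sqrt\chi\,|Y_t|$.

Truncate the extra input after time $T$. By causality, this does not change the solution up to time $T$. Lemma 3 then gives

$$\|Y\mathbf 1_{t\le T}\|\le C\Lambda^2\big(\|e\|+\|f\|+\|\varphi\|+|h'-h|\,\|Y\mathbf 1_{t\le T}\|\big).$$

If $C\Lambda^2|h'-h|\le\frac12$, we obtain a bound independent of $T$. Finitely many such steps cover $[0,1]$. ∎

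Apply Lemmas 3 and 4 with $h=1$ and the inputs truncated after time $R$. Since $|x_*|+|g^*|\le CB\Lambda$, every sample path of Algorithm 1 satisfies

$$\sum_{t\le R}\big(|X_t|^2+|Y_t|^2\big)\le C\Lambda^8B^2+C\Lambda^4\sum_{t\le R}|\varphi_t|^2. \tag{13}$$

### A.5 Markovian Noise

Consider one batch at a point $y$, and condition on the past. The additive noises are orthogonal in the Euclidean inner product. Two centered Markovian terms at lag $j$ have expected inner product at most $C\varepsilon_j(A\|y\|_c+B)^2$. Hence

$$\mathbb E\|\widehat{\mathcal H}-\mathcal H_i(y)\|_c^2\le\varsigma^2(A\|y\|_c+B)^2,\qquad \varsigma^2=Ct_{\rm mix}/m.$$

Let $y^\circ$ solve $y^\circ+\gamma F_i(y^\circ)=w_{t,i}$. Let $r_l$ be the root mean square of $\|y-y^\circ\|_c$ after $l$ local updates, conditional on the start of the round. Then

$$r_{l+1}\le\frac\gamma{1+\gamma}\Big((1+A\varsigma)r_l+\varsigma(A\|y^\circ\|_c+B)\Big).$$

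For $\eta\le\frac12$, take

$$L=\lceil4\gamma\log(2/\eta)\rceil,\qquad m=\lceil C\gamma^2(1+A)^2t_{\rm mix}/\eta^2\rceil.$$

The coefficient of $r_l$ is then at most $1-1/(4\gamma)$, and $r_L\le\eta(\|y^\circ\|_c+B)$. The triangle inequality gives

$$\mathbb E|y_{t,i}-y^\circ|^2\le C\eta^2\big(\mathbb E|y_{t,i}-x_*|^2+\Lambda^2B^2\big).$$

Next, $g_{t,i}-F_i(y_{t,i})=(y^\circ-y_{t,i})/\gamma+F_i(y^\circ)-F_i(y_{t,i})$. Therefore

$$\mathbb E|\varphi_t|^2\le C\eta^2\big(\mathbb E|Y_t|^2+q^{-2t}\Lambda^2B^2\big).$$

Set $\eta^2=c\epsilon\Lambda^{-7}$ with $c$ small. Take expectations in (13), which are finite by Assumption 3, and absorb the terms in $Y$. We obtain

$$\mathbb E\|x_R-x_*\|_c^2\le C\Lambda^8B^2q^{2R}+\epsilon B^2/2.$$

Thus $R=\lceil C\delta^{-1}\log(2\Lambda/\epsilon)\rceil$ suffices. Each agent uses $RLm$ samples, and the stated count follows from $\gamma/\delta\le C\Lambda$ and $\gamma^2\le\Lambda$. With exact evaluations, take $m=1$. ∎

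## Appendix B: Proof of Theorem 2

We identify $\mathbb C^2$ with $\mathbb R^4$. In the regular case, increasing $\theta$ if necessary, write

$$\theta=\frac\pi{2(\pi-\phi)},\qquad\phi=\arcsin\nu',$$

where $0\le\nu'<\nu$, or $\nu'=\nu=0$.

### B.1 Two Projections

**Lemma 5.** *There are a $\chi$-regular norm on $\mathbb C^2$ and $t_0>0$ with the following property. For each $\lambda$ in*

$$E=\{1-te^{\pm i\phi}:0\le t\le t_0\},$$

*there are vectors $\mathbf a,\mathbf b$ with first coordinate one and $\|\mathbf a\|_c=1$, and a complex-linear functional $\ell$ with $\ell(\mathbf b)=1$ and $\ell(\mathbf a)=\lambda$, such that $P_1z=z_1\mathbf a$ and $P_2z=\ell(z)\mathbf b$ have norm one. The same properties hold for the maximum norm, with $E$ the unit circle.*

*Proof.* For the maximum norm, take $\mathbf a=(1,\lambda)$, $\mathbf b=(1,1)$ and $\ell(z)=z_2$.

For the regular case, fix a small $\eta>0$. Choose a smooth cutoff $\psi:[0,\infty)\to[0,1]$ that equals one near zero and vanishes beyond $\eta$, with

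$$|r\psi'(r)|+|r^2\psi''(r)|\le\eta.$$

A sufficiently slowly varying function of $\log r$ has these properties. Put $g(h)=\psi(|h|)\operatorname{Re}h^2$ and

$$\Phi(z)=\tfrac12|z|^2+\tfrac{\nu'}2|z_1|^2g(z_2/z_1),$$

where the last term is zero if $z_1=0$. We have $|g|\le\eta^2$, $|\nabla g|\le C\eta$ and $\|\nabla^2g\|\le2+C\eta$.

At $(1,h)$, in direction $(u,v)$, the second derivative of $|z_1|^2g(z_2/z_1)$ is

$$2|u|^2g+4(\operatorname{Re}u)\nabla g[k]-2\nabla g[uk]+\nabla^2g[k,k],\qquad k=v-hu.$$

Its absolute value is at most $(2+C\eta)(|u|^2+|v|^2)$. Since $\Phi(\zeta z)=|\zeta|^2\Phi(z)$ for $\zeta\in\mathbb C$, it follows that $\|\nabla^2\Phi-I\|\le\nu'(1+C\eta)\le\nu$ away from the origin, for small $\eta$. Thus $\sqrt{2\Phi}$ is a $\chi$-regular complex norm.

For small $h$, let $\mathbf b=(1,h)$ and $Q(h)=\|\mathbf b\|_c^2=1+|h|^2+\nu'\operatorname{Re}h^2$. Differentiating $\Phi$ shows that the supporting functional at $\mathbf b$, normalized by $\ell(\mathbf b)=1$, is

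$$\ell(z)=z_1+\frac{\bar h+\nu'h}{Q(h)}(z_2-hz_1).$$

So $P_2$ has norm one. The case $h=0$ gives the same for $P_1$, with $\mathbf a=(1,0)$. Finally,

$$1-\ell(\mathbf a)=\frac{|h|^2+\nu'h^2}{Q(h)}.$$

For suitable values of $\arg h$, this number has argument $\pm\arcsin\nu'$. Varying $|h|$ covers $E$ for some $t_0>0$. ∎

### B.2 Polynomial Approximation

Let $\lambda_*=((2-\rho)/\rho)^2=1+\zeta_*$, so that $\zeta_*=4\mu/(1-\mu)^2$ with $\mu=1/\Lambda$.

**Lemma 6.** *For large $\Lambda$, every polynomial $p$ of degree at most $R$ satisfies*

$$\Delta:=\max_{\lambda\in E}\Big|\frac1{\lambda_*-\lambda}-p(\lambda)\Big|\ge c\Lambda\exp(-CR\mu^\theta).$$

*For the unit circle, this holds with $\theta=1$.*

*Proof.* Put $r(\lambda)=1-(\lambda_*-\lambda)p(\lambda)$.

For the circle, $r(\lambda)/(\lambda^R(1-\lambda_*\lambda))$ is analytic outside the unit disc, including at infinity. Its modulus on the circle is at most $\Delta$. Evaluating at $\lambda_*$ gives $\Delta\ge\lambda_*^{-R}/(\lambda_*^2-1)$.

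For the two segments, assume $\zeta_*\le t_0/2$. On the sector $\{|\arg\zeta|<\pi-\phi,\ |\zeta|<t_0\}$, consider the bounded analytic function

$$\Psi(\zeta)=\frac{r(1+\zeta)}{\zeta_*-\zeta}\cdot\frac{\zeta_*^\theta-\zeta^\theta}{\zeta_*^\theta+\zeta^\theta}.$$

The second factor has modulus at most one, so $|\Psi|\le\Delta$ on the straight edges.

On $E$ we have $|r|\le2t_0\Delta$. A polynomial of degree $N$ that is bounded by one on $[-1,1]$ is bounded by $(|w|+\sqrt{|w|^2+1})^N$ at $w\in\mathbb C$. Apply this to one edge, with $|w|\le3$. It gives $|\Psi|\le4\cdot7^{R+1}\Delta$ on the circular arc.

The map $\zeta\mapsto(\zeta/t_0)^\theta$ takes the sector onto a half-disc. The harmonic measure of the arc at $\zeta_*$ is therefore

$$\varpi=\tfrac4\pi\arctan\big((\zeta_*/t_0)^\theta\big)\le C\mu^\theta.$$

Since $\log|\Psi|$ is subharmonic,

$$\frac\theta{2\zeta_*}=|\Psi(\zeta_*)|\le\Delta\,(4\cdot7^{R+1})^\varpi.\qquad∎$$

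The function $1/(\lambda_*-\lambda)$ and the polynomials of degree at most $R$ span a finite-dimensional space. Hence some finite set $\{\lambda_j\}\subset E$ captures at least half of the maximum modulus of every function in that space. The minimax theorem then provides weights $v_j\ge0$, with $\sum_jv_j^2=1$, such that

$$\sum_jv_j^2\Big|\frac1{\lambda_*-\lambda_j}-p(\lambda_j)\Big|^2\ge c\Lambda^2\exp(-CR\mu^\theta)\qquad\text{whenever }\deg p\le R. \tag{14}$$

### B.3 The Hard Instance

Let $\mathcal X$ be the $\ell_2$-sum of the blocks of Lemma 5 for the points $\lambda_j$. This preserves regularity. In both cases of the lemma, the norm is equivalent to the standard Euclidean norm, with constants independent of the number of blocks.

Let $P_1,P_2$ act blockwise, and put $v=(v_j\mathbf a_j)_j$, so that $\|v\|_c=1$. Give half of the agents the operator $\rho P_1x+v$ and the other half $\rho P_2x$. Assumptions 1, 3 and 4 hold with $A=B=1$.

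In block $j$, let $u$ be the first coordinate of $x_*$ and let $u'=\ell(x_*)$. Equation (1) gives

$$2u=\rho u+\rho u'+v_j,\qquad 2u'=\lambda_j(\rho u+v_j)+\rho u'.$$

Solving these equations,

$$u=v_j\Big(-\frac1\rho+\frac{C_\rho}{\lambda_*-\lambda_j}\Big),\qquad C_\rho=\frac{2-\rho+\rho\lambda_*}{\rho^2}\ge1.$$

Let $V_R$ be the span of $(P_1P_2)^kv$ and $P_2(P_1P_2)^kv$ for $0\le k<R$. Each vector in $V_R$ has first coordinates $v_jp(\lambda_j)$ for some polynomial $p$ of degree at most $R$. By (14), the Euclidean distance satisfies

$$\operatorname{dist}(x_*,V_R)^2\ge c\Lambda^2\exp(-CR\mu^\theta). \tag{15}$$

### B.4 Arbitrary Black-Box Algorithms

Let $d_1=\dim_{\mathbb R}\mathcal X$ and $M=2d_1(nKR+1)$. Take the $\ell_2$-sum $\mathcal X\otimes\mathbb R^M$ of $M$ copies of $\mathcal X$, and place $v$ in the first copy only. Transport the operators and the norm by a uniformly random orthogonal map $U$. The solution becomes $U(x_*\otimes e_1)$.

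We give the algorithm extra information. In each round, the agents of the first type make their queries before those of the second type, and every reply is public immediately. The final output is treated as one more query.

Throughout, we reveal the restriction of $U$ to a subspace

$$\mathcal V=V\otimes e_1+\mathcal X\otimes W,$$

starting with $V=\operatorname{span}\{v\}$ and $W=\{0\}$. Given everything revealed, $U$ is uniform among the orthogonal maps with that restriction. We update $\mathcal V$ as follows.

- When the agents of type $i$ begin their queries, replace $V$ by $V+P_iV$. Since $P_i^2=P_i$, the space $\mathcal V$ is then invariant under their operator before rotation.
- Suppose that a query has a nonzero component orthogonal to $U\mathcal V$. The direction of its preimage is uniform in $\mathcal V^\perp$. We may realize it as the direction of the projection onto $\mathcal V^\perp$ of a fresh standard Gaussian $d_1\times M$ matrix. Add the rows of this matrix to $W$.

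After these updates the query lies in $U\mathcal V$, and invariance is preserved. The reply is therefore determined by what has been revealed.

At the end, $V\subseteq V_R$ and $\widehat x\in U\mathcal V$. By drawing unused Gaussian matrices, we may enlarge $W$ to a uniformly random subspace of dimension $M/2$. Projecting the second tensor factor onto $W^\perp$ gives

$$|\widehat x-U(x_*\otimes e_1)|\ge\operatorname{dist}(x_*,V_R)\operatorname{dist}(e_1,W).$$

Since $\mathbb E\operatorname{dist}(e_1,W)^2=\frac12$, inequality (15) and the equivalence of norms prove the bound on average over $U$. It therefore holds for some fixed $U$. ∎
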